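# Multi-Depot Routing without Communications: A Threshold at Stretch Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed multi-depot routing, a metric space is divided once among $m$ depots, and each server visits the requests that fall in its own region. The approximation ratio compares the total distance travelled with a centralized optimum. We ask how small this ratio can be for partitions of *stretch* $\sigma$, which assign every point to a depot at most $\sigma$ times as far away as its nearest one.

In the worst case over all metric spaces, there is a threshold at $\sigma=3$. For every $1\le\sigma<3$, the best possible ratio is exactly $m$, which the Voronoi partition attains. For every $0<\varepsilon\le1$, every metric space has a partition of stretch $3+\varepsilon$ and ratio $O(\varepsilon^{-4}\log^4m)$. For every constant $\sigma$, some metric space forces the ratio $\Omega(\log^2m/(\log\log m)^{5/2})$ on all partitions of stretch $\sigma$. The exact exponent of the logarithm and the case $\sigma=3$ remain open.

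## 1 Introduction

A fleet whose servers cannot communicate can still divide its work by agreeing on regions in advance. Hwang, Jaillet and Zhou [12] formulated the worst-case analysis of such static partitions. They showed that sending every request to its nearest depot has approximation ratio exactly $m$, the number of depots. They asked whether every metric space admits a sublinear ratio (their Open Problem 4), or even a constant ratio (their Open Problem 5).

The nearest-depot rule fails because a small group of requests can call out all $m$ servers. The natural remedy is to merge regions, but then some requests are served from far away. This is costly when a request arrives alone, or when a server of limited capacity must return to its depot often. Standard tools give a polylogarithmic ratio at the price of serving requests from up to $O(\log m)$ times the necessary distance (Remark 2.2).

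This paper asks whether that price must be paid. Can every request be served from nearly its nearest depot, while no set of requests calls out too many servers?

### 1.1 Our Contributions

Let $R_\sigma(m)$ be the best ratio that partitions of stretch at most $\sigma$ can guarantee in all metric spaces with at most $m$ depots. We prove three bounds.

First, $R_\sigma(m)=m$ for $1\le\sigma<3$ (Theorem 3.1). In this whole range, the Voronoi partition is optimal in the worst case.

Second, $R_{3+\varepsilon}(m)=O(\varepsilon^{-4}\log^4m)$ for $0<\varepsilon\le1$ (Theorem 3.2). The metric space may be infinite, and one fixed partition works for all request sets. Thus Open Problem 4 of [12] has a positive answer at every stretch above 3 and a negative answer at every stretch below 3.

Third, for large $m$ and $1\le\sigma\le(\log m)^{1/3}$,
$$R_\sigma(m)=\Omega\left(\frac{\log^2m}{(\sigma\log2\sigma)^2(\log\log m)^{5/2}}\right)$$
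(Theorem 3.3). The depots in this example form a Euclidean set, and the requests lie in a larger normed space. The ratio of a partition is at least its stretch, so the bound also rules out a constant ratio for unrestricted partitions.

For fixed $\sigma>3$, the exponent of $\log m$ therefore lies between 2 and 4. We do not determine it, nor the exponent for unrestricted stretch.

### 1.2 Related Work

**Static partitions.** The model and the Voronoi upper bound are from [12], which credits the matching example to Bompadre, Dror and Orlin [5]. The sublinear ratios in [12] require collinear depots or depots whose mutual distances are comparable.

**Sparse partitions.** Jia et al. [13] introduced partitions in which every small ball meets few clusters, and used them for universal tours and Steiner trees. See [3] for a recent account. If clusters may be only a constant factor larger than the balls, a ball may have to meet polynomially many of them [9]. So sparse partitions of the depots do not directly give Theorem 3.2. Random assignments of constant stretch are known from 0-extension and Lipschitz extension [7, 14]. They control each fixed pair of points in expectation, whereas our requests are chosen after the partition.

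**List replicability.** Covers with small overlap also arise in learning theory, where Sperner-type arguments give lower bounds [4, 8]. For sign matrices, the sharp bounds are products of two logarithms [17]. These results count the answers near one input. Routing requires a count along an entire path, and every answer must be a nearby depot.

**Techniques.** The metric in Theorem 3.1 is a continuous form of the facility location instances of Guha and Khuller [10]. The upper bound uses exponential clocks [6, 15] and Maurey's sampling method [16]. The lower bound uses the fact that Lipschitz functions on a cube with the maximum norm have small total influence, as in Austin [1]. It ends with a Jacobian estimate in the spirit of the barycenter method [2].

## 2 Problem Formulation

### 2.1 Ratio and Stretch

Let $(\mathbb M,d)$ be a metric space with a set $X$ of $m\ge2$ depots. An instance is a finite set $I\subseteq\mathbb M$. For $u\in X$, let $TSP_u(S)$ be the length of a shortest closed tour from $u$ through $S$. The centralized cost $OPT(I)$ is the minimum of $\sum_uTSP_u(S_u)$ over all ways of splitting $I$ into sets $S_u$.

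**Definition 2.1.** A *partition* is a map $c:\mathbb M\to X$. Its cost on $I$ is
$$DIS(I)=\sum_{u\in X}TSP_u\big(I\cap c^{-1}(u)\big).$$
It has *ratio* at most $R$ if $DIS(I)\le R\cdot OPT(I)$ for all $I$. It has *stretch* at most $\sigma$ if $d(p,c(p))\le\sigma\,d(p,X)$ for all $p$.

**Definition 2.2.** $R_\sigma(m)$ is the supremum, over all metric spaces with at most $m$ depots, of the infimum of the ratios of partitions of stretch at most $\sigma$.

**Remark 2.1.** The stretch is the ratio on single requests. It also governs capacitated routing. Suppose that a server must return to its own depot after at most $Q$ requests, and denote the resulting costs by $DIS_Q$ and $OPT_Q$. Cut each tour after every $Q$-th request, with a random offset, as in tour partitioning [11]. A cut after $p$ adds at most $2d(p,c(p))$, and $OPT_Q(I)\ge\frac2Q\sum_{p\in I}d(p,X)$. Hence
$$DIS_Q(I)\le\sigma\cdot OPT_Q(I)+R\cdot OPT(I)\qquad\text{for every }Q.$$

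Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 2.2 Reduction to One Scale

Let $\mathbb M_h=\{p:d(p,X)\le h\}$. The *length* of a finite sequence of points is the sum of its consecutive distances. The following lemma is proved in Appendix A.1.

**Lemma 2.1.** Let $0<\delta\le1$ and $s\ge1$. Suppose that for each $h>0$ there is a map $c_h:\mathbb M_h\to X$ that satisfies $d(p,c_h(p))\le sh$ and takes at most $\tau$ values on every sequence of length at most $h$. Then there is a partition of stretch at most $(1+\delta)s$ and ratio $O(s\tau/\delta)$.

**Remark 2.2.** By [13], $X$ can be split into clusters of diameter $O(h\log m)$ so that every ball of radius $3h$ in $X$ meets $O(\log m)$ clusters. Send each $p\in\mathbb M_h$ to a fixed member of the cluster of its nearest depot. Lemma 2.1 then gives ratio $O(\log^2m)$ with stretch $O(\log m)$.

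## 3 Static Partition Schemes of Bounded Stretch

### 3.1 Stretch below Three

**Theorem 3.1.** If $1\le\sigma<3$, then $R_\sigma(m)=m$.

*Proof.* The Voronoi partition has stretch 1 and ratio at most $m$ [12, Theorem 3.1].

For the lower bound, let $\mathbb M$ consist of depots $x_1,\dots,x_m$ and the set $P=\{p\in[0,1]^m:\max_ip_i=1\}$. Put
$$d(p,q)=2\|p-q\|_\infty,\qquad d(p,x_i)=3-2p_i,\qquad d(x_i,x_j)=2\quad(i\ne j).$$
This is a metric, because $d(p,q)\le2$ and each $d(\cdot,x_i)$ is a 1-Lipschitz map from $P$ to $[1,3]$.

Every $p\in P$ has $d(p,X)=1$. A partition of stretch below 3 can therefore assign $p$ to $x_i$ only if $p_i>0$. Radial projection identifies $P$ with the standard simplex and preserves supports. By Sperner's lemma, for each $\eta>0$ there are $m$ points of $P$, at mutual distances at most $\eta$, that are assigned to $m$ different depots. On these requests, $DIS\ge2m$ and $OPT\le2+m\eta$. Let $\eta\to0$. ∎

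### 3.2 Stretch above Three

**Theorem 3.2.** For $0<\varepsilon\le1$, every metric space with $m$ depots has a partition of stretch at most $3+\varepsilon$ and ratio $O(\varepsilon^{-4}\log^4m)$.

We construct the maps required by Lemma 2.1. By rescaling, it suffices to treat $h=1$. Fix $0<\delta\le1$, and put $\ell=\log(em)$ and $\lambda=\ell/\delta$.

**The Averaging Partition.** For $p\in\mathbb M_1$, let $\pi_p$ be the probability distribution on $X$ proportional to
$$w_p(v)=\big(e^{\lambda(1-d(p,v))}-e^{-\ell}\big)_+.$$
It is supported on depots within distance $1+\delta$ of $p$. Score each depot $u$ by its average distance from these depots:
$$f_p(u)=\sum_v\pi_p(v)\,d(v,u).$$
Draw independent exponential *clocks* $\xi_u$ of mean 1, once for all points. Let $c_1(p)$ be a depot that minimizes $\xi_ue^{\lambda f_p(u)}$.

Using $f_p(u)$ in place of $d(p,u)$ costs the factor 3. In return, every score vector is an average of $m$ fixed vectors. It therefore has a short approximate description, however large $\mathbb M$ is. The next two lemmas are proved in Appendices A.2 and A.3.

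**Lemma 3.1.** For $p,q\in\mathbb M_1$, we have $\|\pi_p-\pi_q\|_1\le8\lambda\,d(p,q)$. With probability at least $3/4$, all clocks lie in $[e^{-2\ell},e^\ell]$. In that case $d(p,c_1(p))\le3+5\delta$ for all $p\in\mathbb M_1$.

**Lemma 3.2.** Suppose $\delta\ge1/m$. With probability at least $1/2$, all clocks lie in $[e^{-2\ell},e^\ell]$ and $c_1$ takes $O(\ell\lambda^2)$ values on every sequence in $\mathbb M_1$ of length at most $1/(8\lambda)$.

*Proof of Theorem 3.2.* Take $\delta=\varepsilon/13$. If $\delta<1/m$, the Voronoi partition suffices. Otherwise, fix clocks as in Lemma 3.2, separately for each scale.

A sequence of length at most 1 splits into at most $8\lambda+1$ sequences of length at most $1/(8\lambda)$. So Lemma 2.1 applies with $s=3+5\delta$ and $\tau=O(\ell\lambda^3)$. The stretch is at most $(1+\delta)(3+5\delta)\le3+\varepsilon$, and the ratio is $O(\ell^4/\delta^4)$. ∎

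### 3.3 A Lower Bound for Every Constant Stretch

**Theorem 3.3.** For all sufficiently large $m$ and all $1\le\sigma\le(\log m)^{1/3}$,
$$R_\sigma(m)=\Omega\left(\frac{\log^2m}{(\sigma\log2\sigma)^2(\log\log m)^{5/2}}\right).$$

Put $n=\lfloor\log m/\log(19\sigma)\rfloor$. For large $m$, the integer $n$ is large and $\sigma\le n^{0.4}$.

Let $\mathcal E$ be the space of continuous functions on the sphere $S^{n-1}$, with the supremum norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. We identify $x\in\mathbb R^n$ with the function $\theta\mapsto\langle x,\theta\rangle$, so that $\|x\|=|x|$.

**The Instance.** Put $h=8n$. Let $B$ and $B'$ be the closed balls about the origin of $\mathbb R^n$ with radii $9\sigma h$ and $8\sigma h$. Choose an $h$-net $U\subset B$ of size at most $(19\sigma)^n\le m$, and let
$$\mathcal D=\{x+y:\ x\in B,\ y\in\mathcal E,\ \|y\|\le h\}.$$
The metric space is $\mathcal E\times\mathbb R$ with the maximum metric. The depots are $U\times\{2h\}$, and all requests will lie in $\mathcal D\times\{0\}$. We omit the last coordinate.

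Every request is at distance exactly $2h$ from its nearest depot. A partition of stretch at most $\sigma$ thus gives a map $c:\mathcal D\to U$ with
$$\|p-c(p)\|\le2\sigma h.\tag{1}$$

The larger space $\mathcal E$ makes long Euclidean steps behave like short ones. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, so that $|g|$ is about $\sqrt n$. For a threshold $\rho$, define its *cap* $\kappa_g\in\mathcal E$ by
$$\kappa_g(\theta)=\operatorname{sign}\langle g,\theta\rangle\cdot\big(|\langle g,\theta\rangle|-\rho\big)_+.$$
Then $\|g-\kappa_g\|\le\rho$. The next lemma, proved in Appendix A.4, finds a point at which a large family of Lipschitz functions hardly notices a random cap.

**Lemma 3.3.** Fix an integer $A\ge1$. For large $n$ there is $\rho=\Theta_A(\sqrt{\log n})$ with the following property. Given at most $\exp(n^A)$ functions $f:\mathcal E\to[0,1]$, each 1-Lipschitz, there is $y\in\mathcal E$ with $\|y\|\le2n$ such that all of them satisfy
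$$\mathbb E_g\,|f(y+\kappa_g)-f(y)|\le n^{-A}.$$

Take $\rho$ from this lemma with $A=34$. For a sufficiently large absolute constant $C_1$, set
$$k=\Big\lfloor\frac n{7\log n}\Big\rfloor,\qquad r_0=C_1\sigma^2\rho,\qquad r=10r_0\log n,\qquad R=\frac{hk}{4r}.$$
For large $n$, we have $r\le n$ and $R\le n^2$. Moreover $R=\Theta\big(n^2/(\sigma^2\log^{5/2}n)\big)$, which is the bound claimed in Theorem 3.3.

*For the remaining lemmas, suppose that $c$ has stretch at most $\sigma$ and ratio at most $R$.* For $p\in\mathcal D$, let
$$\Lambda(p)=\{c(q):\ q\in\mathcal D,\ \|q-p\|\le n^{-2}\}.$$
Call $p$ a *junction* if $|\Lambda(p)|\ge k$. Let $J$ be the set of junctions, and let $J^+=\{p\in\mathcal D:\operatorname{dist}(p,J)\le r_0\}$.

A small ratio means that the depots used at junctions change slowly. Lemma 3.4 expresses this through a slowly varying unit vector. Lemma 3.5 shows that, on a suitable translate of $\mathbb R^n$, this vector is stable even under Gaussian steps. Lemma 3.6 turns that stability into a map that shrinks volume. The proofs are in Appendices A.5–A.7.

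**Lemma 3.4.** We have $|\Lambda(p)|\le2n^2$ for all $p\in\mathcal D$. There is also a Borel map $p\mapsto\varphi_p$ from $J^+$ to the nonnegative Euclidean unit vectors of $\mathbb R^U$ such that:

1. $\|\varphi_p\|_1\le2n^{14}$;
2. $\varphi_p(u)>0$ implies $\|u-p\|\le2\sigma h+n+1$;
3. $|\varphi_p-\varphi_q|^2\le C(\|p-q\|+1)/r_0$ for $p,q\in J^+$, with $C$ independent of $C_1$.

Set $\varphi_p=0$ for $p\notin J^+$, and put $\eta=10^{-5}/\sigma$.

**Lemma 3.5.** There is $y\in\mathcal E$ with $\|y\|\le2n$ such that, whenever $x\in B'$, $z\in J$ and $\|x+y-z\|<1$,
$$\mathbb E_g\,|\varphi_{x+g+y}-\varphi_z|^2\le\eta^2.$$

**Lemma 3.6.** There is a Lipschitz map $\Phi:B'\to\mathbb R^n$ with $|\Phi(x)-x|\le4\sigma h$ everywhere and $|\det D\Phi|\le e^{-2n}$ almost everywhere.

*Proof of Theorem 3.3.* Let $t\in\frac12B'$. The continuous map $x\mapsto t+x-\Phi(x)$ sends $B'$ into itself, so it has a fixed point by Brouwer's theorem. Hence $\Phi(B')\supseteq\frac12B'$. The area formula gives
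$$2^{-n}\operatorname{vol}B'\le\int_{B'}|\det D\Phi|\le e^{-2n}\operatorname{vol}B',$$
a contradiction. So no partition of stretch at most $\sigma$ has ratio at most $R$. ∎

## 4 Open Problems

**Open Problem 1.** For fixed $\sigma>3$, what is the exponent of $\log m$ in $R_\sigma(m)$? Does it depend on $\sigma$?

**Open Problem 2.** Is $R_3(m)$ polylogarithmic in $m$?

At stretch exactly 3, the instance of Theorem 3.1 can be given entirely to one depot. However, the bound of Theorem 3.2 degenerates as $\varepsilon\to0$.

**Open Problem 3.** With unrestricted stretch, does every metric space admit ratio $O(\log^{2-\gamma}m)$ for some absolute constant $\gamma>0$?

By Theorem 3.3, such a scheme would need stretch $(\log m)^{\Omega(1)}$ in some spaces.

## A Appendix

### A.1 Proof of Lemma 2.1

Assign each depot to itself. For $p\notin X$, let $h$ be the least integer power of $1+\delta$ with $h\ge d(p,X)$, and put $c(p)=c_h(p)$. The stretch is at most $(1+\delta)s$.

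Consider one tour of an optimal solution, of length $L$. Ignore requests located at depots, since they cost nothing. Cut the other requests into blocks as follows. Start a block at the first remaining request $p$, put $a=d(p,X)$, and include all later requests reached within a further length $a/2$ along the tour.

The points of this block have distance between $a/2$ and $3a/2$ from $X$. They use $O(1/\delta)$ scales $h$, all in $[a/2,3a]$, and hence $O(\tau/\delta)$ depots. Each of these depots can serve its part of the block by a trip of length at most $6sa+a/2$.

Every block but the last is followed by one that starts more than $a/2$ further along the tour. The last block has $a\le L/2$. So the values $a$ sum to at most $5L/2$, and the trips cost $O(s\tau L/\delta)$ in total. Sum over the optimal tours. ∎

### A.2 Proof of Lemma 3.1

The nearest depot gives $\|w_p\|_1\ge1-e^{-\ell}\ge1/2$. Let $t=d(p,q)$. If $\lambda t\le1$, then
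$$\|w_p-w_q\|_1\le(e^{\lambda t}-1)\big(\|w_p\|_1+me^{-\ell}\big)\le4\lambda t\,\|w_p\|_1.$$
Therefore $\|\pi_p-\pi_q\|_1\le2\|w_p-w_q\|_1/\|w_p\|_1\le8\lambda t$. For $\lambda t>1$ the bound is trivial.

Some clock lies outside $[e^{-2\ell},e^\ell]$ with probability at most $me^{-2\ell}+me^{-em}<1/4$. Suppose that none does. The nearest depot of $p$ has score at most $2+\delta$, so
$$f_p(c_1(p))\le2+\delta+3\ell/\lambda=2+4\delta.$$
Averaging the triangle inequality over $\pi_p$ gives $d(p,u)\le1+\delta+f_p(u)$ for every depot $u$. Take $u=c_1(p)$. ∎

### A.3 Proof of Lemma 3.2

We define a family of tests on the clocks, all of which have small values with good probability. We then show that a sequence using many depots produces a test with a large value. Put $N=\lceil32(12\lambda)^2\rceil$.

**Descriptions.** A *description* $\omega$ of size $b\ge0$ consists of:

- depots $v_0,\dots,v_b$;
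- signs $s_1,\dots,s_b$;
- thresholds $\theta_0,\dots,\theta_b$, not all zero, each equal to zero or to an integer power of $e^{1/10}$ in $[e^{-3\lambda},e^{4\lambda}]$.

It determines the functions
$$\tilde f_j(u)=d(v_0,u)+\frac1N\sum_{i=1}^js_i\big(d(v_i,u)-d(v_0,u)\big),\qquad a_\omega(u)=\max_{0\le j\le b}\theta_je^{-\lambda\tilde f_j(u)}.$$
Since $\lambda\le m\ell$, there are at most $e^{C_0\ell(b+1)}$ descriptions of size $b$, for an absolute constant $C_0$.

**Tests.** Let $\psi(x)=-1$ for $0\le x<1/2$, and $\psi(x)=1/(16x^2)$ for $x\ge1/2$. Define
$$S(\omega)=\sum_{u\in X}\psi\big(\xi_u/a_\omega(u)\big).$$
The function $e^\psi-1$ is negative below $1/2$ and positive above it. Its integral is at most $-\frac12(1-\frac1e)+\frac14<0$. The density of $\xi_u/a_\omega(u)$ is decreasing, so $\mathbb E\,e^{\psi(\xi_u/a_\omega(u))}\le1$. By independence, $\mathbb E\,e^{S(\omega)}\le1$.

Markov's inequality and a union bound show that, with probability at least $3/4$,
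$$S(\omega)\le(C_0+2)\,\ell\,(b+1)\quad\text{for every $b$ and every $\omega$ of size }b.\tag{2}$$
With probability at least $1/2$, both (2) and the clock bounds of Lemma 3.1 hold. Fix such clocks.

**Describing a sequence.** Let $p_1,\dots,p_t\in\mathbb M_1$ have length at most $1/(8\lambda)$, and suppose that $c_1$ takes $K$ values on it. Put
$$T_i=\min_u\xi_ue^{\lambda f_{p_i}(u)},\qquad a(u)=\max_iT_ie^{-\lambda f_{p_i}(u)}.$$
Then $T_i\in[e^{-2\lambda},e^{4\lambda}]$. Also $a(u)\le\xi_u$ for every $u$, with equality for the $K$ depots used.

Let $v_0$ be a nearest depot of $p_1$. Put $\nu_1=\pi_{p_1}$, and $\nu_i=\pi_{p_i}-\pi_{p_{i-1}}$ for $i>1$. By Lemma 3.1, $\sum_i\|\nu_i\|_1\le2$. We have
$$f_{p_i}(u)=d(v_0,u)+\sum_{j\le i}\sum_v\nu_j(v)\big(d(v,u)-d(v_0,u)\big).\tag{3}$$
Whenever $\nu_j(v)\ne0$, the last factor has absolute value at most $d(v,v_0)\le4$.

Round every $\nu_j(v)$, independently and without bias, to an adjacent multiple of $1/N$. Represent a rounded value $\pm q/N$ by $q$ copies of the signed depot $\pm v$, and list these copies in order of $j$. The list has expected size at most $2N$.

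Let $b_i$ be the number of entries with $j\le i$. Then $\tilde f_{b_i}$ is (3) with rounded coefficients. Round each $T_i$ down to an integer power of $e^{1/10}$. Let $\theta_j$ be the largest rounded $T_i$ with $b_i=j$, or zero if there is none. This defines a random description $\omega$, and
$$e^{-Y_u-1/10}\le\frac{a_\omega(u)}{a(u)}\le e^{Y_u},\qquad\text{where }Y_u=\lambda\max_i|\tilde f_{b_i}(u)-f_{p_i}(u)|.$$

For fixed $u$, the rounding errors in (3) are independent, centered and at most $4/N$ in absolute value. Their total variance is at most $32/N$. Apply Doob's inequality to the exponentials of $\pm12\lambda$ times their partial sums, using $e^z\le1+z+z^2$ for $|z|\le1$. This gives
$$\Pr(Y_u>y)\le2e\cdot e^{-12y}.$$

**Evaluating the test.** Let $x=\xi_u/a(u)\ge1$. The term of $u$ in $S(\omega)$ is negative only if $Y_u>\log(2x)$. If $Y_u\le1/2$, its argument lies in $[1/2,2x]$, so the term is at least $1/(64x^2)$. Its expectation over the rounding is therefore at least
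$$\frac{1-2e^{-5}}{64x^2}-\frac{2e}{(2x)^{12}}\ge\frac1{100x^2}.$$
All terms thus have positive expectation, and $K$ of them have $x=1$. Taking expectations in (2), we get
$$K/100\le(C_0+2)\,\ell\,(2N+1)=O(\ell\lambda^2).\qquad∎$$

### A.4 Proof of Lemma 3.3

Put $T=n^{8A}$, $\beta=4n^{2A}$ and $\gamma=6\beta/\sqrt T=24n^{-2A}$. By the Gaussian tail bound, we can choose $\rho=\Theta(\sqrt{\log T})$ so that a standard normal variable $Z$ satisfies
$$\mathbb E\,e^{(2|Z|-\rho)_+}\le1+\frac1{T+1}.$$

Take independent standard Gaussian vectors $g_t$ and independent uniform amplitudes $a_t\in[0,1]$, for $1\le t\le T+1$. Define
$$Y=\sum_{t\le T}a_t\kappa_{g_t},\qquad Y'=Y+a_{T+1}\kappa_{g_{T+1}},\qquad H=\sup_{\theta\in S^{n-1}}\sum_{t\le T+1}|\kappa_{g_t}(\theta)|.$$
We show that $y=Y$ works with positive probability.

**The caps overlap little.** The function $\theta\mapsto\sum_t(|\langle g_t,\theta\rangle|-\rho)_+$ is convex on $\mathbb R^n$. The sphere lies in the convex hull of $2\mathcal N$, where $\mathcal N$ is a $\frac12$-net of it of size at most $5^n$. Hence $\mathbb E\,e^H\le e\cdot5^n$. It follows that $\|Y\|\le H\le2n$ with probability tending to 1. For large $n$, it also follows that
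$$e^\beta\,\mathbb E\big[H\,\mathbf 1_{H>\sqrt T}\big]\le e^\beta\sqrt T\,e^{-\sqrt T}\,\mathbb E\,e^H\le1.\tag{4}$$

**One cap has little influence.** Fix one of the functions $f$. Let
$$b(y)=\mathbb E_g|f(y+\kappa_g)-f(y)|,\qquad w=e^{\beta b}.$$
The function $b$ is 2-Lipschitz with values in $[0,1]$, so $1\le w\le e^\beta$. Let $F$ be either $w$ or $wf$. Its local Lipschitz constant is at most $3\beta w$.

For fixed $g_1,\dots,g_{T+1}$, the quantity $F(Y')$ is a Lipschitz function of the amplitudes, so it is differentiable almost everywhere. Every signed sum of the caps has norm at most $H$. Differentiating along the signs of the partial derivatives gives
$$\sum_t|\partial_{a_t}F(Y')|\le3\beta H\,w(Y').$$
The pairs $(g_t,a_t)$ are exchangeable. With (4), this yields
$$\mathbb E\,|\partial_{a_{T+1}}F(Y')|\le\frac{3\beta}{T+1}\,\mathbb E[Hw(Y')]\le\gamma\,\mathbb E\,w(Y').$$

The left side is the expected total variation of $F$ along the segment from $Y$ to $Y+\kappa_{g_{T+1}}$. It therefore bounds both $\mathbb E|F(Y')-F(Y)|$ and $\mathbb E|F(Y+\kappa_g)-F(Y)|$. The first bound, with $F=w$, gives $\mathbb E\,w(Y')\le2\,\mathbb E\,w(Y)$, since $\gamma\le1/2$. Apply the second bound to both terms on the right of
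$$w(y)\,|f(y+\kappa_g)-f(y)|\le|(wf)(y+\kappa_g)-(wf)(y)|+|w(y+\kappa_g)-w(y)|.$$
We obtain
$$\mathbb E\big[b(Y)e^{\beta b(Y)}\big]\le4\gamma\,\mathbb E\,e^{\beta b(Y)}.$$

**All functions at once.** The convex function $s\mapsto\log\mathbb E\,e^{sb(Y)}$ vanishes at 0, and its derivative at $\beta$ is at most $4\gamma$. Its value at $\beta$ is thus at most $4\gamma\beta=384$. By Markov's inequality,
$$\Pr\big(b(Y)>n^{-A}\big)\le\exp(384-4n^A).$$
A union bound over the at most $\exp(n^A)$ functions completes the proof. ∎

### A.5 Proof of Lemma 3.4

**Short trees use few depots.** Suppose that a set of requests is joined by a tree of length at most $2h$ with vertices in $\mathcal D$. Then $OPT\le8h$, while every depot used travels at least $4h$. So these requests use at most $2R$ depots.

A star with $\lfloor2R\rfloor+1$ edges of length at most $n^{-2}$ has length at most 3. Hence $|\Lambda(p)|\le2R\le2n^2$.

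Next, suppose that $j=\lfloor2R/k\rfloor+1$ junctions $z$ within distance $r$ of a point $p\in\mathcal D$ have disjoint sets $\Lambda(z)$. Join $p$ to these junctions. Join each junction to $k$ points within distance $n^{-2}$ that are assigned to distinct depots. This tree has length at most $jr+jkn^{-2}\le h+3$ and uses $jk>2R$ depots, which is impossible.

Take a maximal disjoint family of sets $\Lambda(z)$ with $z\in J$ and $\|z-p\|\le r$. Its union $F_p$ satisfies
$$|F_p|\le4R^2/k\le n^4,\qquad F_p\cap\Lambda(z)\ne\emptyset\ \text{ for all }z\in J\text{ with }\|z-p\|\le r.\tag{5}$$

**A quadratic program.** Only finitely many sets $\Lambda$ occur at junctions. For each of them, let $t_p(\Lambda)$ be the distance from $p$ to $\{z\in J:\Lambda(z)=\Lambda\}$. For $p\in J^+$, let $\zeta_p\in\mathbb R^U$ be the vector of least Euclidean norm subject to
$$\sum_{u\in\Lambda}\zeta(u)\ge e^{-t_p(\Lambda)/r_0}\qquad\text{whenever }t_p(\Lambda)<r.\tag{6}$$
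The right sides lie in $[n^{-10},1]$. By (5), the indicator $\mathbf 1_{F_p}$ is feasible. Since $p\in J^+$, some right side is at least $1/e$. Hence
$$\frac1{4n}\le|\zeta_p|\le n^2.$$
Put $\varphi_p=\zeta_p/|\zeta_p|$. This is a Borel function of $p$: each $t_p(\Lambda)$ is continuous, and for a fixed family of constraints the minimizer depends continuously on the right sides.

The optimality conditions give $\zeta_p=\sum_\Lambda\alpha_\Lambda\mathbf 1_\Lambda$ with $\alpha_\Lambda\ge0$, summed over the constraints in (6). So $\zeta_p$ is nonnegative, and (1) together with $r\le n$ gives property 2. Taking the inner product with $\zeta_p$ gives $|\zeta_p|^2\ge n^{-10}\sum_\Lambda\alpha_\Lambda$. Thus $\|\zeta_p\|_1\le2n^{12}|\zeta_p|^2$, which gives property 1.

**Stability.** Let $p,q\in J^+$ and $s=\|p-q\|/r_0$. Property 3 is trivial for $s>1$. So assume $s\le1$ and, by symmetry, $|\zeta_p|\le|\zeta_q|$. Consider
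$$\zeta=e^s\zeta_p+en^{-10}\,\mathbf 1_{F_q}.$$
It is feasible for $p$. To see that it is feasible for $q$, take $\Lambda$ with $t_q(\Lambda)<r$. If $t_p(\Lambda)<r$, the first summand satisfies the constraint. Otherwise $t_q(\Lambda)\ge r-r_0$, and the second summand satisfies it by (5).

We have $|\zeta|\le(e^s+11n^{-7})|\zeta_p|$. If $\zeta^*$ is the point of least norm in a convex set containing $\zeta$, then $|\zeta-\zeta^*|^2\le|\zeta|^2-|\zeta^*|^2$. Applying this to $\zeta_p$ and to $\zeta_q$ gives
$$|\zeta_p-\zeta_q|^2\le C(s+n^{-7})\,|\zeta_p|^2.$$
Finally, $|\varphi_p-\varphi_q|\le2|\zeta_p-\zeta_q|/|\zeta_p|$ and $n^{-7}\le1/r_0$. This proves property 3. ∎

### A.6 Proof of Lemma 3.5

Define the *type* of a junction $z$ by rounding each coordinate of $\varphi_z$ down to a multiple of $n^{-17}$. By property 1 of Lemma 3.4, the squared Euclidean rounding error is at most $2n^{-3}$. The same property bounds the number of types by $(|U|+1)^{2n^{31}}\le\exp(n^{33})$. Let $J_\omega$ be the set of junctions of type $\omega$.

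Take a 1-net of $B'$ of size at most $\exp(n^2)$. For each net point $x_0$ and each type $\omega$ that occurs, define
$$f_{x_0,\omega}(y)=\min\big\{1,\ (\operatorname{dist}(x_0+y,J_\omega)-2)_+\big\}.$$
Obtain $y$ by applying Lemma 3.3 to these functions with $A=34$.

Let $x$ and $z$ be as in the statement. Choose a net point $x_0$ within distance 1 of $x$, and let $\omega$ be the type of $z$. Then $f_{x_0,\omega}(y)=0$. By Markov's inequality, with probability at least $1-2/n$ we have both $f_{x_0,\omega}(y+\kappa_g)<1$ and $|g|\le h$.

On this event, $x+g+y\in\mathcal D$. Since $\|g-\kappa_g\|\le\rho$, some $z'\in J_\omega$ lies within distance $\rho+4\le r_0$ of $x+g+y$. So $x+g+y\in J^+$, and property 3 gives
$$|\varphi_{x+g+y}-\varphi_z|^2\le2|\varphi_{x+g+y}-\varphi_{z'}|^2+2|\varphi_{z'}-\varphi_z|^2\le C\rho/r_0.$$
Outside this event, the left side is at most 4. Since $r_0\le n$, the expectation is at most $C\rho/r_0=C/(C_1\sigma^2)$, with $C$ independent of $C_1$. This is at most $\eta^2$ when $C_1$ is large enough. ∎

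### A.7 Proof of Lemma 3.6

Fix $y$ from Lemma 3.5. Write $t(x)=\operatorname{dist}(x+y,J)$, with $t=\infty$ if $J$ is empty. We construct one map for points away from the junctions and another for points near them.

**Away from the junctions.** Let $V_u=\{x\in B:c(x+y)=u\}$. For $x\in B'$, put
$$w_u(x)=\big(n^{-2}-\operatorname{dist}(x,V_u)\big)_+,\qquad\Psi(x)=\frac{\sum_uw_u(x)\,u}{\sum_uw_u(x)}.$$
The denominator is at least $n^{-2}$. A positive weight $w_u(x)$ requires $u\in\Lambda(x+y)$, so at most $2n^2$ weights are positive at any point. Hence $\Psi$ is Lipschitz with constant at most $8n^4\cdot9\sigma h\le n^6$. By (1), $|\Psi(x)-x|\le3\sigma h$.

At almost every $x$, all weights are differentiable, and those that vanish have zero gradient. Therefore $D\Psi(x)$ has rank less than $k$ at almost every $x$ with $t(x)>0$.

**Near the junctions.** The map $v(x)=\mathbb E_g\,\varphi_{x+g+y}$ from $\mathbb R^n$ to $\mathbb R^U$ is smooth. Suppose that $x\in B'$ and $t(x)<1$, and choose $z\in J$ with $\|x+y-z\|<1$. Lemma 3.5 gives $|v(x)-\varphi_z|\le\eta$. Differentiating the Gaussian density gives
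$$\partial_iv(x)=\mathbb E_g\big[g_i\,(\varphi_{x+g+y}-\varphi_z)\big].$$
The variables $g_i$ are orthonormal, so Bessel's inequality bounds the Hilbert–Schmidt norm by $\|Dv(x)\|_{HS}\le\eta$. Thus $\hat v=v/|v|$ satisfies $|\hat v(x)-\varphi_z|\le2\eta$ and $\|D\hat v(x)\|_{HS}\le2\eta$. Define
$$\Theta(x)=\sum_u\hat v_u(x)^2\,u.$$

By property 2 of Lemma 3.4, the point $\sum_u\varphi_z(u)^2u$ is within $3\sigma h$ of $x$. Its weights differ from those of $\Theta(x)$ by at most $4\eta$ in $\ell_1$, and $|u|\le9\sigma h$. So $|\Theta(x)-x|\le4\sigma h$.

We have $D\Theta=2\sum_u\hat v_u\,u\,(\nabla\hat v_u)^{\mathsf T}$. By Cauchy–Schwarz, the sum of its singular values is at most
$$18\sigma h\sum_u\hat v_u|\nabla\hat v_u|\le36\sigma h\eta\le n/100.\tag{7}$$

**Combining the maps.** Put $\chi=\min\{1,(2-4t)_+\}$ and $\Phi=\chi\Theta+(1-\chi)\Psi$. The cutoff $\chi$ equals 1 for $t\le1/4$ and 0 for $t\ge1/2$. So $\Phi$ is well defined and Lipschitz on $B'$, and $|\Phi(x)-x|\le4\sigma h$. Almost everywhere,
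$$D\Phi=\chi\,D\Theta+\Big[(1-\chi)\,D\Psi+(\Theta-\Psi)(\nabla\chi)^{\mathsf T}\Big],$$
where the terms involving $\Theta$ are absent for $t>1/2$.

The bracket has rank at most $k$, and $D\Phi$ has operator norm at most $n^7$. Adding a matrix of rank at most $k$ shifts the ordered singular values by at most $k$ places. By (7), the $(k+i)$-th largest singular value of $D\Phi$ is therefore at most $n/(100i)$. For large $n$ we have $n-k\ge0.99n$, and so
$$|\det D\Phi|\le n^{7k}\,\frac{(n/100)^{n-k}}{(n-k)!}\le e^n\Big(\frac e{99}\Big)^{0.99n}\le e^{-2n}.\qquad∎$$
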